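# Iterated-Logarithm Losses of Stationary Methods Started from Rest and Tuned to the Number of Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the eigenvalues of a basic iterative method lie in a fixed real interval $[\alpha,\beta]$ with $\beta<1$. After $n$ steps, the classical optimum stationary second-degree method has a worst-case error of order $n$ times that of the Chebyshev semi-iterative method. We determine how far this factor can be reduced by stationary methods of degree $m$ that are started from rest and whose coefficients may depend on $n$. For $m=2,4,6,\dots$ the least factor is $n^{1/2+o(1)}$, $(\log n)^{1/2+o(1)}$, $(\log\log n)^{1/2+o(1)},\dots$ as $n\to\infty$. For $m=3,5,7,\dots$ the exponent $1/2$ becomes $1/(2+2\sqrt\kappa)$, where $\kappa=(1-\alpha)/(1-\beta)$. The least degree that achieves a prescribed constant factor greater than one is $(2+o(1))\log^*n$. If only the latest residual is used, the factor remains a power of $n$. We find its exponent with and without a special first step.

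## 1 Introduction

Let a nonsingular linear system $Au=b$ be given, together with a completely consistent basic method $u\mapsto Gu+k$. The eigenvalues of $G$ are known only to lie in a real interval $[\alpha,\beta]$, where $\alpha<\beta<1$. This interval is fixed throughout, and we put

$$\kappa=\frac{1-\alpha}{1-\beta},\qquad \tau=\kappa^{-1/2},\qquad \rho=\frac{1-\tau}{1+\tau}.$$

A *stationary method of degree $m$* has the form

$$u^{(i+1)}=\sum_{j=0}^{m-1}\left(a_ju^{(i-j)}+b_jr^{(i-j)}\right),\qquad r^{(i)}=Gu^{(i)}+k-u^{(i)}\qquad(i\ge0).\tag{1}$$

The coefficients are real, $\sum a_j=1$, and the $b_j$ are not all zero. Unless we say otherwise, the method is *started from rest*: $u^{(j)}=u^{(0)}$ and $r^{(j)}=0$ for $j<0$. This is the state of an iteration that had converged before the right-hand side was changed.

The error after $n$ steps is $P_n(G)$ times the initial error, where $P_n$ is a polynomial. Its virtual spectral radius is $\max_{[\alpha,\beta]}|P_n|$. The least possible value, $1/T_n(x_0)$ with $x_0=(2-\alpha-\beta)/(\beta-\alpha)$, is attained by the Chebyshev method [2]. We call

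$$\Lambda=T_n(x_0)\max_{\alpha\le\mu\le\beta}|P_n(\mu)|$$

the *loss* at step $n$. Let $\Lambda_m(n)$ be its infimum over methods of degree $m$. Thus the coefficients may depend on $n$, but they do not change during the iteration.

Young and Kincaid [10] show that the asymptotic rate of a second-degree method does not depend on its first step. They then compare two first steps for the optimum parameters, their Case (ii) being the start from rest. Both losses are of order $n$. For recent bounds on this method, see [3] and [5].

Methods of higher degree were studied by Niethammer and Varga [7] and by Gutknecht [4]. Their connection with generalized Faber polynomials, which we use, is due to Eiermann, Niethammer and Varga [1]. A higher degree cannot improve the asymptotic factor $\rho$, and in this sense further memory gains nothing; see Sarlette [8].

We ask what further memory does to the loss. Theorem 1 shows that every two additional degrees replace the loss, up to powers, by its logarithm. Theorem 2 gives the degree needed for a bounded loss. Theorem 3 treats the *one-residual* methods of [7] and [8], for which $b_1=\dots=b_{m-1}=0$. For $\kappa=9$ the least losses are as follows, up to $o(1)$ in the exponents.

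| $m$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| general, from rest | $n^{1/2}$ | $n^{1/8}$ | $(\log n)^{1/2}$ | $(\log n)^{1/8}$ | $(\log\log n)^{1/2}$ |
| one residual, from rest | $n^{1/2}$ | $n^{1/2}$ | $n^{5/16}$ | $n^{3/10}$ | $n^{5/22}$ |
| one residual, free first step | $n^{1/2}$ | $n^{1/8}$ | $n^{1/14}$ | $n^{1/20}$ | $n^{1/26}$ |

The lower bounds use the error at the single step $n$. They assume neither convergence nor any bound on the coefficients. All results are asymptotic in $n$, and we claim no uniformity in $\kappa$.

## 2 Convergence Analysis

Put $x=(2\mu-\alpha-\beta)/(\beta-\alpha)$ and $p_n(x)=P_n(\mu)$. Define the *symbol* of (1) by

$$\psi(z)=x_0+\frac{2}{\beta-\alpha}\cdot\frac{1-\sum a_jz^{j+1}}{\sum b_jz^{j+1}}.$$

It is a real rational function of degree at most $m$ with a pole at $0$. Conversely, every such function with $\psi(1)=x_0$ is a symbol. One-residual methods correspond to polynomial $z\psi(z)$.

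For one-residual methods we shall also allow a *free first step* $u^{(1)}=u^{(0)}+(1+\vartheta)b_0r^{(0)}$, with $\vartheta$ real. In the notation of [10], $1+\vartheta=\omega^*/\omega$. Taking generating functions in (1) gives, for $n\ge1$,

$$p_n(x)=[z^n]\,\frac{\chi(z)}{1-z}\cdot\frac{\psi(z)-x_0}{\psi(z)-x},\qquad \chi(z)=1+\vartheta(1-z).\tag{2}$$

Here $[z^n]$ denotes the Taylor coefficient, and $\chi=1$ for every method started from rest.

We use the functions

$$J(w)=\frac{w+w^{-1}}2,\qquad W(w)=\frac{1-\rho w}{1-w^2},\qquad v=\frac{1-w}{1+w}.$$

Then $J(\rho)=x_0$ and $W(\rho)=1$. For $w=e^{i\theta}$, put $t=\tan(\theta/2)$, so that

$$v=-it,\qquad |1-w^2|=\frac{4|t|}{1+t^2},\qquad \log|W|\le\bigl|\log|t|\bigr|.\tag{3}$$

The harmonic measure of the unit disk at $\rho$ is $d\nu=\tau\,dt/(\pi(\tau^2+t^2))$.

Case (ii) of [10] has symbol $J(\rho z)$. Its error oscillates with amplitude $2\rho^n|W|$, which is unbounded at the ends of the interval. We shall show that minimizing the loss amounts to majorizing $\log|W|$ by a rational function of small $\nu$-mean.

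Let $\ell_0=n$ and $\ell_{j+1}=\log\ell_j$, and let $\log^*n$ be the least $j$ with $\ell_j\le1$. Put

$$\lambda_0=\tfrac12\log(n\ell_1),\qquad \lambda_j=\tfrac12\ell_{j+1}\quad(j\ge1).$$

The letter $C$ denotes constants independent of $n$, and $n$ is always sufficiently large.

## 3 Basic Theorem

**Theorem 1.** *For fixed $\alpha,\beta$ and fixed $j\ge0$, the least losses of methods started from rest satisfy*

$$\Lambda_{2j+2}(n)=\ell_j^{\,1/2+o(1)},\qquad \Lambda_{2j+3}(n)=\ell_j^{\,1/(2+2\sqrt\kappa)+o(1)}\qquad(n\to\infty).$$

We prove four lemmas here and complete the proof in Section 4. The first produces a method from a majorant.

**Lemma 1.** *Let $g=g_n$ be a real rational function with $|g|\le n^{1/20}$ for $|w|\le1+2n^{-1/20}$. Suppose that, uniformly on $|w|=1$,*

$$\operatorname{Re}g\ge\min(\log|W|,\lambda_0)-o(1).\tag{4}$$

*Put $\Psi(\zeta)=J(\zeta)-\zeta J'(\zeta)g(\zeta)/n$. For suitable positive $\rho_n$ and $\sigma_n$, the function $\Psi(\rho_nz)/\sigma_n$ is the symbol of a method with loss at most $(1+o(1))e^{g(\rho)}$. If $g$ is a polynomial and the first step is free, $W$ may be replaced in (4) by $(1-w)W/(1-\rho)$.*

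**Proof.** Let $s=n^{-1/20}$ and $\sigma_n=1-1/(n\ell_1)$. Given $x\in[-1,1]$, write $\sigma_nx=J(w)$ with $|w|=1$. Then $|wJ'(w)|\ge(n\ell_1)^{-1/2}$ and $\log|W(w)|\le\lambda_0$.

For $|\xi|\le2/(ns)$, Cauchy's estimates give

$$\Psi(we^\xi)-J(w)=wJ'(w)\bigl(\xi-g(w)/n\bigr)+O(n^{-2}s^{-3}).$$

By Rouché's theorem, $\Psi-\sigma_nx$ has a zero $\zeta$ with

$$\zeta=w\exp\bigl(g(w)/n+o(1/n)\bigr),\qquad \zeta\Psi'(\zeta)=(1+o(1))\,wJ'(w).\tag{5}$$

Its conjugate is a second zero. On $|\zeta|=1+s$ we have $|J-\sigma_nx|\ge s^2/4$ and $|\Psi-J|\le2/(ns)$. Hence there are no other zeros inside this circle.

The same expansion near $w=\rho$ gives a real $\rho_n$ with $\Psi(\rho_n)=\sigma_nx_0$ and $\rho_n^n=(1+o(1))\rho^ne^{g(\rho)}$. Thus $\Psi(\rho_nz)/\sigma_n$ is a symbol.

Write (2) as a contour integral in $\zeta=\rho_nz$, and move the contour to $|\zeta|=1+s$. The singularity at $\rho_n$ is removable, and the new integral is $o(\rho_n^n)$. By (5), each of the two residues has modulus

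$$(1+o(1))\rho_n^ne^{-\operatorname{Re}g(w)}\frac{|J(w)-x_0|}{|1-w/\rho|\,|wJ'(w)|}=(1+o(1))\rho_n^ne^{-\operatorname{Re}g(w)}|W(w)|.$$

Therefore $|p_n(x)|\le(2+o(1))\rho_n^n$, uniformly in $x$. Since $T_n(x_0)\sim\rho^{-n}/2$, the first assertion follows.

For the second, take $\vartheta=\rho_n/(1-\rho_n)$. Then $\chi=(1-\zeta)/(1-\rho_n)$, and $|1-\zeta|\sim|1-w|$ in (5). ∎

The next lemma is an approximate converse.

**Lemma 2.** *There are $\gamma_0>0$ and $C$, depending only on $\rho$, such that the following holds for each fixed $\gamma\in(0,\gamma_0]$ and all large $n$. Let $2\le m\le\ell_2$ and $\delta=n^{-\gamma/m}$, and let a method of degree $m$ have loss $\Lambda\le n$. Then there are $R\in[1-\delta,1-\delta/2]$ and real polynomials $N$, $D$ and $\varphi=\varphi_0+\varphi_1w$, with*

$$\deg N\le m+1,\qquad \deg D\le m-2,\qquad |\varphi_0|+|\varphi_1|=1,$$

*such that $D\ne0$ on $|w|=R$, and $U=\operatorname{Re}\,[N/((1-w^2)D)]$ satisfies there*

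$$U\ge\log\frac{8|\varphi(w)|}{|1-w^2|},\qquad \int U(Re^{i\theta})\,d\nu\le\log\Lambda+C.\tag{6}$$

*For a start from rest, $\varphi=1$. For a one-residual method, with any first step, $D=1$ and $\deg N\le m$.*

**Proof.** The constants below do not depend on $m$ or $\gamma$. Note that $1/\delta$ exceeds every power of $\log n$. We choose $\gamma_0$ so that $\delta^{-Cm}\le n^{1/10}$ for each of the finitely many constants $C$ that occur.

*Step 1. An approximate differential equation.* Put

$$H(w)=(w/\rho)^np_n(J(w)),\qquad M=\max_{|w|\le1}|H|.$$

Then $H$ is a polynomial of degree at most $2n$, $H(\rho)=1$, and $1\le M\le2\Lambda$. The pole of $\psi$ at $0$ is simple. Otherwise (2) would give $\deg p_n\le n/2$, and Schwarz's lemma would give $M\ge\rho^{-n/2}$.

Let $z_1(w),\dots,z_{m'}(w)$, where $m'=\deg\psi$, be the branches of the solution of $\psi(z)=J(w)$. For each branch define

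$$F=\Bigl(\frac w{\rho z}\Bigr)^{n+1}\frac{z'\chi(z)B(w)}{1-z},\qquad B(w)=\frac{(\rho-w)(1-\rho w)}{1-w^2},$$

$$Y=\frac{F'}F=(n+1)\Bigl(\frac1w-\frac{z'}z\Bigr)+\frac{z''}{z'}+\frac{z'}{1-z}+\frac{\chi'(z)z'}{\chi(z)}+\frac{B'}B.\tag{7}$$

For the branch with $z(0)=0$ we have $H=F+O(w^{n+1})$ as $w\to0$. Indeed, for large $x=J(w)$, move the contour in (2) to a small fixed circle. The pole at $z(w)$ contributes $(\rho/w)^nF$, and the remaining integral is $O(1/x)$.

Since $z'=J'(w)/\psi'(z)$, the expression (7) is rational, of degree $O(1)$ in $w$ and $O(m)$ in $z$. Eliminating $z$ by a resultant gives a nonzero polynomial

$$Q(w,y)=q_0(w)\prod_{i=1}^{m'}(y-Y_i(w))$$

of degree $O(m)$ in $w$. Normalize its largest coefficient to have modulus one.

We use $Q$ as an auxiliary polynomial, in the manner familiar from transcendence theory. Put $h=H'/H$. The polynomial $H^{m'}Q(w,h)$ vanishes to order $n$ at $0$. By Bernstein's inequality it is bounded by $n^{Cm}$ on the unit disk. Hence

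$$|H^{m'}Q(w,h)|\le n^{Cm}|w|^n\qquad(|w|\le1).\tag{8}$$

*Step 2. Choice of an annulus.* Each difference $Y_i-Y_j$ is a root $X$ of $\operatorname{Res}_y(Q(w,y),Q(w,y+X))$, which has degree $O(m^2)$ in $w$. A nonconstant difference therefore takes each value at $O(m^2)$ points at most.

Call $w$ *exceptional* if one of the following holds:

- it is a zero of $H$;
- it is a zero of a coefficient of $Q(w,\cdot)$, or of a difference $Y_i-Y_j$, that does not vanish identically;
- $J(w)$ is a critical value of $\psi$, or is the value of $\psi$ at $\infty$, at $1$, or at the zero of $\chi$.

Since $H(\rho)=1$, the zeros $a$ of $H$ in the disk satisfy $\sum(1-|a|)\le C\log M$. So there are at most $\delta^{-2}$ exceptional points in $|w|\le1-\delta/4$. Choose $R$ so that none lies in $\bigl||w|-R\bigr|<2\delta^4$. Let $\mathcal A$ be the set $\bigl||w|-R\bigr|\le\delta^4$, $|\arg w|\le2\pi$, on the universal cover of this annulus.

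Factor out the Blaschke product of $H/M$, and apply Harnack's inequality to the logarithm of the modulus of the remaining factor. This gives the first of the bounds

$$0\le\log(M/|H|)\le\delta^{-C},\qquad |h|\le\delta^{-C}\qquad\text{on }\mathcal A.\tag{9}$$

The second follows from the gradient estimate for positive harmonic functions.

Each $z_i$ is univalent in the disk of radius $\delta^4$ about any point of $\mathcal A$, because $J$ is. There it omits $0$, $1$ and the zero of $\chi$. By the theorems of Koebe and Bieberbach,

$$|z_i'/(z_i-a)|\le4\delta^{-4}\ \text{ for each omitted value }a,\qquad |z_i''/z_i'|\le4\delta^{-4}.\tag{10}$$

In particular $|Y_i|\le n^2$.

A polynomial of degree $O(m)$ whose largest coefficient has modulus one is at least $\delta^{Cm}$ in modulus at points of the unit disk whose distance from its zeros is at least $\delta^4/2$. Apply this to the coefficient of $Q(w,\cdot)$ that contains the largest coefficient of $Q$. Its modulus is at most $|q_0|\prod(1+|Y_i|)$, so $|q_0|\ge n^{-Cm}$ on $\mathcal A$. By (8) and (9),

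$$\min_i|h-Y_i|\le e^{-4n\delta^2}\qquad\text{on }\mathcal A.$$

*Step 3. One branch suffices.* A zero-free analytic function $\Phi$ on the unit disk that takes each value at most $p$ times satisfies $|\Phi'(0)|\le4p|\Phi(0)|$; see [6, Chapter 5]. Consequently each $Y_i-Y_j$ either vanishes identically, or the logarithm of its modulus varies by at most $\delta^{-C}$ on $\mathcal A$.

The closed sets $E_i=\{|h-Y_i|\le e^{-4n\delta^2}\}$ cover the connected set $\mathcal A$. If $E_i$ meets $E_j$, then $|Y_i-Y_j|\le e^{-2n\delta^2}$ throughout $\mathcal A$. Any two nonempty sets are joined by a chain of such intersections. Thus one branch $z$ satisfies

$$|h-Y|\le e^{-n\delta^2}\qquad\text{throughout }\mathcal A.\tag{11}$$

*Step 4. The symbol is close to $J$.* By (7) and (9)–(11), $z'/z-1/w=O(\delta^{-C}/n)$. Hence, for some constant $c\neq0$,

$$z=cwe^{-\eta(w)},\qquad \eta,\ \eta'=O(\delta^{-C}/n).$$

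Define a rational function $f$ by

$$\psi(c\zeta)=J(\zeta)+\zeta J'(\zeta)f(\zeta)/n.\tag{12}$$

At $\zeta=we^{-\eta}$ the left side is $J(\zeta e^\eta)$, so $f(\zeta)=n\eta(w)+O(\delta^{-C}/n)$. By Rouché's theorem these points $\zeta$ cover $\bigl||\zeta|-R\bigr|\le\delta^4/2$. Thus $f$ is analytic and $O(\delta^{-C})$ there, and Cauchy's estimate gives

$$n\eta(w)=f(w)+o(1)\qquad(|w|=R).$$

Since $\psi$ is real, both $\psi(c\zeta)$ and $\psi(\bar c\zeta)$ equal $J(\zeta)+O(\delta^{-C}/n)$ on $|\zeta|=R$. Comparing Laurent coefficients gives $\bar c/c=1+O(\delta^{-C}/n)$. We may therefore change $\eta$ by a constant of this size and repeat the argument with $c$ real. Then $f$ is real.

*Step 5. The majorant.* By (10), on $\mathcal A$ we have $1-z\sim1-cw$ and $\chi(z)\sim\chi(cw)$. Also $z'\sim c$. Let $\varphi$ be the normalized multiple of $\chi(cw)$, and put $H_1=(1-z)H/(1+|c|)$. Integrating (11) shows that, on $|w|=R$,

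$$\operatorname{Re}g_0=\log\frac M{|H_1|}+\log|\varphi B|+C_1+o(1).\tag{13}$$

Here $g_0$ is a real constant minus $f$, and $C_1$ is a constant at our disposal.

Since $|H_1|\le2M$, a large $C_1$ gives the first inequality of (6) for $\operatorname{Re}g_0$, with a margin of one. The harmonic measure of $|w|<R$ at $\rho$ has density $1+O(\delta)$ with respect to $\nu$. By subharmonicity, the $\nu$-mean of $\log(M/|H|)$ is therefore at most $\log M+o(1)$. The remaining terms of (13), including $\log((1+|c|)/|1-cw|)$, have bounded means by Jensen's formula. This gives the second inequality.

Finally, write $\psi(c\zeta)=N_0/(\zeta D_0)$ in lowest terms, with the largest coefficient of $D_0$ of modulus one. Then $\deg N_0\le m$, $\deg D_0\le m-1$, and

$$(1-\zeta^2)D_0f=n\bigl((1+\zeta^2)D_0-2N_0\bigr).$$

The left side is $O(\delta^{-C})$ on $|\zeta|=R$. Its coefficient of $\zeta^{m+1}$ is $n$ times the coefficient of $\zeta^{m-1}$ in $D_0$. The latter is therefore $O(\delta^{-C}/n)$.

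Delete this term from $D_0$ to obtain $D$, and put $N=(1-w^2)D_0g_0$. By Step 4, $D_0$ has no zero within $\delta^4/2$ of the circle, so $|D_0|\ge\delta^{Cm}$ on it. Hence $U=\operatorname{Re}g_0+o(1)$, and (6) follows. For a one-residual method we may take $D_0=1$, and nothing is deleted. ∎

The remaining lemmas control $U$ near the ends of the interval.

**Lemma 3.** *Let $U(t)$ be a rational function of degree at most $2m+2$, finite and nonnegative on the real line, with $\int_0^1U\,dt\le K$. Suppose that $0<a\le b^2/16$, $0<b\le1$, and $U$ has no complex pole in $a<|t|<b$. Then, for some $u_0$ with $0\le u_0\le C^m\sqrt{K/b}$,*

$$\bigl|\sqrt{U(t)}-u_0\bigr|\le C^m\sqrt{K/b}\,\Bigl(\frac{\sqrt a}t+\frac tb\Bigr)\qquad(\sqrt a\le t\le b/2).$$

*Here $C$ is absolute.*

**Proof.** On the real line, $\sqrt U$ is the modulus of a quotient of polynomials of degree at most $m+1$. Write each factor $t-p$ of the denominator as $t(1-p/t)$ if $|p|\le a$, and as $-p(1-t/p)$ if $|p|\ge b$. For $2a\le t\le b/2$ we obtain

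$$\sqrt{U(t)}=\Theta(t)\Bigl|\sum_ic_it^i\Bigr|,\qquad C^{-m}\le\Theta\le C^m,\qquad |\Theta-1|\le C^m\Bigl(\frac at+\frac tb\Bigr).$$

The sum extends over at most $m+2$ consecutive integers with $|i|\le m+1$.

The coefficients of a polynomial of degree $m+1$ are at most $C^m$ times its norm in $L^2[1,2]$. Rescaling $[2a,4a]$ and $[b/4,b/2]$ to this interval gives

$$|c_i|a^i\le C^m\sqrt{K/a},\qquad |c_i|b^i\le C^m\sqrt{K/b}.$$

Use the first bound for $i<0$ and the second for $i\ge0$, and take $u_0=|c_0|$. ∎

From now on we regard the function $U(Re^{i\theta})$ of Lemma 2 as a function of $t=\tan(\theta/2)$.

**Lemma 4.** *Fix $m$ and $\varepsilon\in(0,1/10)$, and take $\gamma$ sufficiently small in Lemma 2. Suppose that, along a sequence of $n$, the zeros of $D$ stay away from $1$, $|\varphi(1)|=1$, and $U/\log n$ tends to a rational function $V$ outside a finite set. Then $V(0)\ge1/2-\varepsilon$. The corresponding assumptions at $w=-1$ give $V(\infty)\ge1/2-\varepsilon$.*

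**Proof.** We treat $w=1$. For $w=-1$, use $1/v$ in place of $v$. Our aim is to extend (13) to points with $|v|$ of order $s=n^{-1/2+\varepsilon}$.

Choose $\gamma$ so that all the quantities $\delta^{-C}$ are at most $X=n^{\varepsilon/10}$. Choose a small fixed $b$ so that $D_0$, $\varphi$, $\rho-w$ and $1-\rho w$ stay away from zero for $|v|\le4b$. In this disk,

$$f=\frac{A_0}{wJ'(w)}+f_1,\qquad wJ'(w)=\frac{-2v}{1-v^2},$$

where $A_0$ is real, $f_1$ is analytic, and both are $O(X)$.

For $s/2<|v|<2b$, Rouché's theorem gives a unique solution $\eta_0=O(X/(n|v|))$ of

$$J(we^{-\eta_0})=J(w)-A_0/n.$$

It is analytic, odd in $v$, and real for real $v$. Hence it is imaginary for imaginary $v$, and Cauchy's estimate gives

$$n\operatorname{Re}\eta_0=O\bigl(X|\operatorname{Re}v|/|v|^2\bigr)\qquad(s\le|v|\le b).\tag{14}$$

By (12), the equation $\psi(c\zeta)=J(w)$ reads $J(\zeta)+\zeta J'(\zeta)f_1(\zeta)/n=J(we^{-\eta_0})$. As in Lemma 1, it has a solution $\zeta=we^{-\eta}$ with

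$$n\eta=n\eta_0+f_1(w)+o(1),\qquad \eta'=o(1).\tag{15}$$

By local uniqueness, this continues the branch of Lemma 2 to

$$\Omega=\{\operatorname{Re}v>0,\ s<|v|<b\}.$$

The function $F_1=(1-z)F$ is analytic and zero-free in $\Omega$. Put $Z=H_1'-H_1F_1'/F_1$. Then $|Z|\le n^C$ in $\Omega$. By (11), $|Z|\le n^Ce^{-n\delta^2}$ on the disk $\Delta$ of radius $\delta^4$ about a point with $|w|=R$ and $|v|=b/2$.

We estimate the harmonic measure of $\Delta$. On $|v|=b/4$, the Green function of $\Omega$ with pole at the center of $\Delta$ is at least $\delta\operatorname{Re}v/C$. This follows by comparison with the fixed half-annulus $b/8<|v|<b$. By the maximum principle, the Green function is at least $\delta\operatorname{Re}(v-s^2/v)/C$ for $s<|v|<b/4$. On $\partial\Delta$ it is at most $C\log(1/\delta)$.

The harmonic measure is therefore at least $\delta^2\operatorname{Re}v$ for $2s\le|v|\le b/4$. The two-constants theorem yields

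$$|Z|\le\exp(-n^{\varepsilon/2})\qquad(2s\le|v|\le b/4,\ \ \operatorname{Re}v\ge n^{-1+\varepsilon}).$$

Let $\Gamma$ consist of the part of this set with $|v|\ge b/8$, together with the segment on which $\operatorname{Re}v=n^{-1+\varepsilon}$, $\operatorname{Im}v>0$ and $2s\le|v|\le b/8$. On the first part, $n\eta=f+o(1)$. On the segment, (14) and (15) give $n\operatorname{Re}\eta=\operatorname{Re}f_1+o(1)=\operatorname{Re}f+o(1)$.

Rescale $F_1$ to equal $H_1$ at a point of $\Gamma$ on $|w|=R$. By (9) and (10), $\log|F_1|=O(X)$ there, and hence on all of $\Gamma$. Integrating $(H_1/F_1)'=Z/F_1$ gives $H_1/F_1=1+o(1)$. Thus (13) holds on $\Gamma$.

The function $g_1=g_0+A_0/(wJ')$ is analytic at $1$, with derivative $O(X)$ nearby. Evaluating (13) at the end of the segment gives

$$g_1(1)\ge(1/2-\varepsilon)\log n-O(1).\tag{16}$$

It remains to identify the limit. In the disk $|v-3b/16|<b/16$, (13) gives $\operatorname{Re}g_0\ge-O(1)$. At some point of the concentric disk of half the radius, $\operatorname{Re}g_0=O(\log n)$. Indeed, $\log(M/|H|)$ has mean $O(\log n)$ on the circles $|w|=\text{const}$ that meet this disk, and $|1-z|/(1+|c|)$ is bounded below on a fixed fraction of it.

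Since $g_0$ is real, the Harnack and Borel–Carathéodory inequalities give $g_0=O(\log n)$ on the smaller disk. The coefficients of $N$ are therefore $O(\log n)$. The same bound follows for $A_0$, and for $g_1$ on $|v|\le2b$.

Along a subsequence, $g_1/\log n$ tends to an analytic function $g_\infty$. Since $R\to1$ and $wJ'$ is imaginary on the unit circle, $V=\operatorname{Re}g_\infty$ for small $t$. The lemma follows from (16). ∎

## 4 Determination of the Exponents and of the Degree

**Upper bounds in Theorem 1.** Define

$$S_j(w)=\sum_{i=1}^j\frac{2\ell_i}{1+\ell_iv},\qquad S_0=0.$$

This function has $j$ poles, all at distance at least $2/\ell_1$ outside the unit circle, and it is finite at infinity. Also $S_j(\pm\rho)=O(1)$.

On the circle, the $i$th term has real part $2\ell_i/(1+\ell_i^2t^2)$. For $|t|\le1/\ell_i$ this is at least $\ell_i=\log\ell_{i-1}$. For $j\ge1$ and $|t|\ge1/\ell_j$, the last term has real part at least

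$$\frac1{\ell_jt^2}\ge\frac12\log\frac1{\ell_jt^2}=\log\frac1{|t|}-\lambda_j.$$

Hence, for all $j\ge0$,

$$\operatorname{Re}S_j+\lambda_j\ge\min(\log(1/|t|),\lambda_0).\tag{17}$$

Replacing $w$ by $-w$ replaces $|t|$ by $1/|t|$.

For $m=2j+2$, take $g=S_j(w)+S_j(-w)+\lambda_j$. By (3) and (17), Lemma 1 applies. We have $\deg\Psi\le\deg g+2\le m$ and $g(\rho)=(1/2+o(1))\ell_{j+1}$, as required.

For $m=2j+3$, take

$$g=S_{j+1}(w)+S_j(-w)+\tfrac12\lambda_j(1-w)+\lambda_{j+1}+1.$$

For $|t|\le1$, (4) follows from (17) for $S_{j+1}$. For $1\le t^2\le\lambda_j$, it follows from $\log|t|\le\lambda_{j+1}$. For $t^2\ge\lambda_j$, the linear term has real part $\lambda_jt^2/(1+t^2)\ge\lambda_j-1$, and we use (17) for $S_j(-w)$.

Now divide $g$ by $1-\lambda_jw/(2n)$. This changes it by $o(1)$ on the closed unit disk and makes $g(\infty)=n$. Then $\Psi$ has no pole at infinity, so its degree is at most $2j+3$. Finally,

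$$g(\rho)=\Bigl(\frac{1-\rho}4+o(1)\Bigr)\ell_{j+1},\qquad \frac{1-\rho}4=\frac{\tau}{2(1+\tau)}=\frac1{2+2\sqrt\kappa}.$$

**Lower bounds in Theorem 1.** Apply Lemma 2 to a method with loss $\Lambda\le2\Lambda_m(n)$. The function $U(t)$ is even, positive and rational. By (3) and (6),

$$U(t)\ge\bigl|\log|t|\bigr|\qquad(\delta\le|t|\le1/\delta).\tag{18}$$

A pole $a$ of $N/((1-w^2)D)$ can produce poles of $U$ only at $i(R-a)/(R+a)$ and its conjugate. Counted with multiplicity, the poles of $U$ therefore lie among:

- one conjugate pair in $|t|\le\delta$ and one in $|t|\ge1/\delta$;
- the pair $\pm i$;
- $m-2$ *free pairs* that come from the zeros of $D$, any missing zeros being placed at infinity.

Put $K=C(1+\log\Lambda)$. Lemma 3 at $t=\sqrt a$, together with (18), shows that if $\delta\le a\le b^2/16$, $b\le1$, and no free pair lies in $a<|t|<b$, then

$$\log(1/a)\le C^mK/b.\tag{19}$$

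The same holds with $t$ replaced by $1/t$.

Let $m=2j+2$ or $2j+3$. The upper bounds give $K=O(\ell_{j+1})$. Put $d_0=\delta$ and $d_i=\ell_{i+1}^2/\ell_i$ for $1\le i\le j$. Since $\log(1/d_{i-1})$ has order $\ell_i$, (19) fails for $(a,b)=(d_{i-1},d_i)$. Each of these $j$ annuli therefore contains a free pair, and so does each of their reciprocals. No free pair remains when $m$ is even, and one remains when $m$ is odd.

Choose a subsequence on which $\log\Lambda/\ell_{j+1}$ tends to its lower limit $L$. The functions $U/\ell_{j+1}$ have bounded degree and bounded integral. If their denominators are normalized, their numerators are thus bounded. On a further subsequence, all the poles converge on the sphere, and $U/\ell_{j+1}$ tends to an even rational function $V\ge0$ outside a finite set. By Fatou's lemma,

$$\int V\,d\nu\le L.\tag{20}$$

In particular, $V$ has no pole on the extended real line. Its poles lie among $\pm i$ and the limit of the remaining free pair. Write $V_0=V(0)$ and $V_\infty=V(\infty)$.

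We claim that $V_0\ge1/2-\varepsilon$ unless a remaining free pair tends to $0$. Here $\varepsilon>0$ is arbitrary and $\gamma$ is chosen as in Lemma 4. For $j=0$ the claim is that lemma. For $j\ge1$, apply Lemma 3 to $U/\ell_{j+1}$ with $a=d_j$ and a small fixed $b$. At $t_n=\sqrt{d_j}\,\ell_{j+1}$, (18) gives $U(t_n)/\ell_{j+1}\ge1/2-o(1)$. Comparing $t_n$ with a fixed small $t$ gives $\sqrt{V(t)}\ge\sqrt{1/2}-Ct$, which proves the claim. The corresponding claim holds at infinity.

*Case $m$ even.* We have $V=(V_0+V_\infty t^2)/(1+t^2)$, and both end values are at least $1/2-\varepsilon$. Hence $L\ge1/2-\varepsilon$.

*Case $m$ odd, with the remaining pair tending to $0$ or $\infty$.* The function $V$ has the same form, and one end value is at least $1/2-\varepsilon$. Thus

$$L\ge\frac{V_0+\tau V_\infty}{1+\tau}\ge\Bigl(\frac12-\varepsilon\Bigr)\frac\tau{1+\tau}.$$

*Case $m$ odd, with any other limit.* Both end values are at least $1/2-\varepsilon$. Since $V$ is even, for some $s>0$ we have

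$$V=\frac{s^2V_0+V_1t^2+V_\infty t^4}{(1+t^2)(s^2+t^2)}.$$

Nonnegativity at $t^2=s$ gives $V_1\ge-s(V_0+V_\infty)$. Using $\int(p^2+t^2)^{-1}d\nu=1/(p(p+\tau))$ for $p>0$, we find

$$\int V\,d\nu=\frac{s(1+s+\tau)V_0+\tau V_1+\tau(s+\tau+s\tau)V_\infty}{(1+s)(s+\tau)(1+\tau)}\ge\frac{sV_0+\tau^2V_\infty}{(s+\tau)(1+\tau)}.$$

Since $s+\tau^2\ge\tau(s+\tau)$, we again have $L\ge(1/2-\varepsilon)\tau/(1+\tau)$.

Letting $\varepsilon\to0$ completes the proof of Theorem 1. ∎

No fixed degree gives a bounded loss, but a very slowly growing degree does.

**Theorem 2.** *Fix $\alpha,\beta$ and $C_0>1$. For methods started from rest, the least $m$ with $\Lambda_m(n)\le C_0$ is $(2+o(1))\log^*n$.*

**Proof.** Suppose that $\Lambda_m(n)\le C_0$ with $2\le m\le2\log^*n$. Then (19) holds with $K$ bounded. Put $d_0=\delta$ and $d_i=\ell_i^{-1/2}$. For a large constant $C_2$, (19) fails on $(d_{i-1},d_i)$ whenever $\ell_i\ge C_2^m$. The number of such $i$ is at least

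$$\log^*n-\log^*(C_2^m)-O(1)=(1-o(1))\log^*n.$$

Each accounts for two free pairs. Hence $m\ge(2-o(1))\log^*n$.

Conversely, fix a large $T$, and choose $j$ with $T\le\ell_j<e^T$. Put

$$S(w)=\sum_{i=1}^j\frac{4\ell_i}{1+\ell_i^2v}.$$

As for (17), $\operatorname{Re}S\ge\min(\log(1/|t|),\lambda_0)$ when $|t|\le e^{-2T}$. Moreover, $S(\pm\rho)\le C\sum_i1/\ell_i\le C/T$.

The function $\Phi=\min(\log|W|,2T)$ is continuous and even on the circle, and $\int\Phi\,d\nu\le\log W(\rho)=0$. It equals $\log|W|$ for $e^{-2T}\le|t|\le e^{2T}$, and it is nonnegative for other $t$. By Weierstrass's theorem there is a real polynomial $q$, independent of $n$, with $\Phi\le\operatorname{Re}q\le\Phi+1/T$.

Lemma 1 applies to $g=S(w)+S(-w)+q(w)$. The resulting degree is at most $2j+\deg q+2=2\log^*n+O(1)$, and the loss is at most $(1+o(1))e^{C/T}$. This is less than $C_0$ when $T$ is large. ∎

## 5 Special Cases

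We turn to one-residual methods, which for $m=2$ are those of [10]. Although the first step has no effect on the asymptotic rate found there, it changes the exponent of the loss as soon as $m\ge3$.

**Theorem 3.** *Fix $\alpha,\beta$ and $d\ge0$. The least loss at step $n$ of a one-residual method of degree $d+2$, with coefficients allowed to depend on $n$, is $n^{E+o(1)}$. Here:*

*(i) with a free first step,*

$$E=\frac1{2+2d\sqrt\kappa};$$

*(ii) with a start from rest,*

$$E=\frac{1+\kappa}{2(1+\kappa+d\sqrt\kappa)}\quad(d\text{ even}),\qquad E=\frac1{2+2d\sqrt\kappa}+\frac1{2+2d/\sqrt\kappa}\quad(d\text{ odd}).$$

**Proof.** Let $E$ be the minimum of $\int V\,d\nu$ over nonnegative cosine polynomials $V$ of degree at most $d$. We require $V\ge1/2$ at one of $\theta=0,\pi$ in Case (i), and at both in Case (ii).

We first evaluate $E$ by the classical method of reproducing kernels [9]. By the Fejér–Riesz theorem, $V=|q|^2/2$ for a real polynomial $q$ of degree at most $d$. The orthonormal polynomials of $\nu$ are $1$ and $w^{i-1}(w-\rho)/\sqrt{1-\rho^2}$ for $i\ge1$. Their kernel at the points $\pm1$ has entries

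$$K_{++}=1+d\tau,\qquad K_{--}=1+d/\tau,\qquad K_{+-}=\sum_{i=0}^d(-1)^i.$$

In Case (i), $2E=1/K_{--}$, attained by imposing the condition at $\theta=\pi$. In Case (ii) with $d$ odd, $2E=1/K_{++}+1/K_{--}$. For even $d\ge2$, the least squared norm with $q(\pm1)=y_\pm$ is

$$\frac{(d/\tau)y_+^2+d\tau y_-^2+(y_+-y_-)^2}{d(\tau+1/\tau)+d^2}.$$

Subject to $|y_\pm|\ge1$, this is least at $y_+=y_-=1$. For $d=0$, $E=1/2$. These are the stated values.

For the upper bound, let $V$ be the minimizer, and let $g_*$ be the real polynomial of degree at most $d$ with $\operatorname{Re}g_*=V$ on the circle. Put

$$g=2\lambda_0g_*+\tfrac12\log\lambda_0+C.$$

Within distance $O(\lambda_0^{-1/2})$ of a constrained end, $2\lambda_0V\ge\lambda_0-O(1)$. Elsewhere the constant term majorizes $\log|W|$ in Case (ii), and $\log|(1-w)W/(1-\rho)|$ in Case (i). So Lemma 1 applies. Since $\zeta\Psi$ is a polynomial of degree at most $d+2$, we obtain a one-residual method with $g(\rho)=(E+o(1))\log n$.

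For the lower bound, apply Lemma 2 to a method whose loss is within a factor of two of the least. Here $D=1$ and $\deg N\le d+2$. By (6), the negative part of $U$ has bounded integral. The compactness argument leading to (20) therefore applies to $U/\log n$.

The limit $V$ is even and nonnegative. Its only poles are at $t=\pm i$, of order at most $d$, so it is a cosine polynomial of degree at most $d$. We have $|\varphi(\pm1)|=1$ for at least one sign in Case (i), and for both signs in Case (ii). Lemma 4 and (20) give

$$\liminf_{n\to\infty}\frac{\log\Lambda}{\log n}\ge(1-2\varepsilon)E$$

for every $\varepsilon>0$. ∎

Some restriction on the start is necessary in all three theorems. The polynomials

$$p_n=\frac{2\rho^n\bigl(T_n(x)-\rho T_{n-1}(x)\bigr)}{1-\rho^2}\qquad(n\ge1)$$

satisfy $p_n(x_0)=1$. For $n\ge2$ they obey the optimum second-degree recurrence $p_{n+1}=2\rho xp_n-\rho^2p_{n-1}$, and their loss is at most $2/(1-\rho)$. Two special steps thus give a bounded loss, whereas a method with no special step needs degree $(2+o(1))\log^*n$.
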